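# Sharp Convergence Rates for Decentralized Linear Regression with Compositional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When compositional data are spread over a network, the cost of fitting a sparse log-contrast model is largely the number of communication rounds. Chao, Huang and Ma (2023) proposed the decentralized algorithm DSGCDMM for this task and proved that its residuals and optimality gap tend to zero, without a rate. We determine its worst-case rate. Consider $K$ machines on a connected bipartite graph with maximum degree $\Delta$ and largest effective resistance $R$, with $p$ compositional covariates and local Gram matrices whose eigenvalues lie in $[m,L]$. For every penalty parameter $\rho$, the error contracts by a fixed factor in every $O(\rho\Delta/m+pKRL/\rho)$ rounds. The bound is global and does not involve the responses, the regularization parameter or the machine-specific weights. For $p\ge4$, a lower bound for the plain LASSO matches it for every $\rho$ on every such graph, up to a constant times the ratio of the extreme degrees. On the chain, the best worst-case order is therefore $K\sqrt{pL/m}$. The upper bound extends to arbitrary designs, and it is global exactly when the pooled design is identifiable.

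## 1. Introduction

The linear log-contrast model of Aitchison and Bacon-Shone (1984) relates a response to the logarithms of $p\ge 2$ proportions. With $q$ further covariates and $d=p+q$, its symmetric form (Lin et al., 2014) is
$$
Y=\Pi\zeta+\epsilon,\qquad C^\top\zeta=0,\qquad C=(c_1,\dots,c_d)^\top=(\mathbf 1_p^\top,\mathbf 0_q^\top)^\top .
$$
For data stored along a chain of machines, Chao et al. (2023) combined this model with weighted $L_1$ penalties and the group alternating direction method of multipliers (group ADMM) of Elgabli et al. (2020). They called the result the distributed sparse group coordinate descent method of multipliers (DSGCDMM). Their main theorem states that, if a saddle point exists, the two primal residuals, the dual residual and the optimality gap converge to zero.

Explicit rates for ADMM are mostly known under smoothness. See Giselsson and Boyd (2017) for the general method, Shi et al. (2014) and Makhdoumi and Ozdaglar (2017) for decentralized versions, and Issaid et al. (2020) for group ADMM on bipartite graphs. The network enters these bounds through its spectrum. They do not cover DSGCDMM, in which both groups of machines have nonsmooth objectives.

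A second line of work uses polyhedral error bounds (Yang and Han, 2016; Han et al., 2018; Yuan et al., 2020). It covers LASSO-type problems, so the qualitative fact that DSGCDMM converges linearly is not new. Peña et al. (2021) and van Treek et al. (2025) express such rates through Hoffman constants of the pieces of the iteration map, on a neighborhood of the solution set. For the decentralized Proximal-Tracking method, Yuan and Xiao (2026) obtain a linear rate under strong convexity and calmness. In the $L_1$ case their rate is local, and its constants come from existence theorems. Alghunaim et al. (2021) give explicit global rates for other algorithms when all machines share one nonsmooth term. They also show that no dimension-free linear rate is possible for general machine-specific terms.

However, these results do not tell us how many rounds DSGCDMM needs in terms of the network, the dimension and $\rho$. In this paper we answer that question with an explicit global upper bound and a matching lower bound. The relevant network parameter turns out to be the effective resistance rather than the spectral gap. The zero-sum constraint contributes a factor $\sqrt p$ at the best $\rho$, and on the chain this factor can be removed without changing the estimator.

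Section 2 sets up the problem, and Section 3 recalls the algorithm. The main results are in Section 4. Section 5 treats the choice of $\rho$, and Section 6 concludes. All proofs are in the Appendix.

## 2. A General Framework

We first state the estimation problem and then introduce the quantities that determine the rate.

### 2.1 Penalized Log-Contrast Regression on a Network

The machines $1,\dots,K$, with $K\ge2$, are the vertices of a connected simple bipartite graph with head group $\mathscr N_h$, tail group $\mathscr N_t$ and edge set $E$. Chao et al. (2023) treat the chain. Machine $k$ holds $y_k\in\mathbb R^{n_k}$, a design $\Pi_k\in\mathbb R^{n_k\times d}$ and nonnegative weights $\omega_k\in\mathbb R^d$. As in their convergence theorem, the designs are arbitrary real matrices.

For $x=(\zeta_1,\dots,\zeta_K)\in\mathbb R^{Kd}$ and $\lambda\ge0$, put
$$
f(x)=\sum_{k}\frac{\|y_k-\Pi_k\zeta_k\|^2}{2n_k},\qquad h(x)=\lambda\sum_k\|\omega_k\circ\zeta_k\|_1,\qquad Q=f+h .
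$$
Let $D\in\mathbb R^{|E|\times K}$ be the incidence matrix, with $+1$ at the head and $-1$ at the tail of each edge. The problem is
$$
\min_x Q(x)\quad\text{subject to}\quad Ax:=\big((D\otimes I_d)x,\ (C^\top\zeta_k)_{k}\big)=0. \tag{1}
$$
Every subgradient of $h$ lies in the box $U=\prod_{k,j}U_{kj}$, where $U_{kj}=[-\lambda\omega_{kj},\lambda\omega_{kj}]$.

Write $A=A_h+A_t$, where $A_h$ keeps the head columns and $A_t$ keeps the tail columns. The matrix $P=A_h^\top A_h+A_t^\top A_t$ is block diagonal with blocks $\deg(k)I+CC^\top$. Let $\Delta$ and $\Delta_{\min}$ be the largest and smallest degrees. Since $P\succeq I$ and $A_h=A-A_t$, and since $A\xi$ contains every $C^\top\xi_k$,
$$
\|\xi\|^2\le2\|A\xi\|^2+3\|A_t\xi\|^2,\qquad \|A_t\xi\|^2\le\Delta\|\xi\|^2+\|A\xi\|^2. \tag{2}
$$
The $k$th block of $A_h^\top A_t\xi$ is $-\sum_{i\sim k}\xi_i$ for a head and zero for a tail. With $\|e\|_{2,1}=\sum_k\|e_k\|$, the Cauchy–Schwarz inequality gives
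$$
\|A_h^\top A_t\xi\|\le\sqrt\Delta\,\|A_t\xi\|,\qquad \|A_h^\top A_t\xi\|_{2,1}\le\sqrt{|E|}\,\|A_t\xi\|. \tag{3}
$$

### 2.2 Network and Design Parameters

Let $\iota_k\in\mathbb R^K$ be the indicator of machine $k$. By the Thomson and Dirichlet principles (Lyons and Peres, 2016, Chapter 2), the effective resistance between $a\ne b$ satisfies
$$
R(a,b)=\min\{\|w\|^2:D^\top w=\iota_a-\iota_b\},\qquad \frac1{R(a,b)}=\min\{\|D\phi\|^2:\phi_a=0,\ \phi_b=1\}. \tag{4}
$$
Put $R=\max_{a\neq b}R(a,b)$. Taking $\phi=\iota_b$ shows that $R\ge1/\Delta>1/K$. On the chain, $R=K-1$.

Let $\Sigma_k=\Pi_k^\top\Pi_k/n_k$ and $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)$. Fix $L>0$ with $\Sigma\preceq LI$. We call the design *identifiable* if $K^{-1}\sum_k\Sigma_k$ is positive definite on $\{\zeta:C^\top\zeta=0\}$, and then $\bar m$ denotes its smallest eigenvalue on that subspace. This condition allows every $\Sigma_k$ to be singular.

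For $\rho>0$, put $B=\Sigma+\rho A^\top A$. Identifiability is equivalent to $B\succ0$. For any design, define
$$
\alpha=\max\left\{\frac{\rho\Delta}{L},\ \max_F\ \max_{\xi\ne0,\ \operatorname{supp}\xi\subseteq F}\frac{\rho\|A_t\xi\|^2}{\xi^\top B\xi}\right\}, \tag{5}
$$
where $F$ ranges over the coordinate sets whose principal submatrix of $B$ is positive definite. This number is finite and depends only on the designs, the graph and $\rho$. Lemma 2 gives closed-form bounds.

## 3. A Decentralized Algorithm

Collect the multipliers of the two constraints in $\nu=(\gamma,\mu)$, and let
$$
\mathscr L_\rho(x,\nu)=Q(x)+\langle\nu,Ax\rangle+\frac\rho2\|Ax\|^2 .
$$

**Algorithm (DSGCDMM; Chao et al., 2023).** Start from $(x^0,\nu^0)$, by default zero. In round $l=1,2,\dots$:

1. The heads minimize $\mathscr L_\rho(\cdot,\nu^{l-1})$ in parallel, with the tail blocks fixed at those of $x^{l-1}$.
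2. The tails minimize $\mathscr L_\rho(\cdot,\nu^{l-1})$ in parallel, with the head blocks fixed at their new values. This gives $x^l$.
3. The multipliers are updated by $\nu^l=\nu^{l-1}+\rho Ax^l$.

On the chain this is their Algorithm 2, up to the orientation of the edges. The local problems are strongly convex and are solved by coordinate descent. As in their analysis, we take the local solutions to be exact.

The vector $Ax^l$ contains both primal residuals. The dual residual is $s^l=-\rho A_h^\top A_t(x^l-x^{l-1})$.

## 4. Convergence Analysis

A pair $(x^\star,\nu^\star)$ is a saddle point of $\mathscr L_0$ if and only if it satisfies

- primal feasibility: $Ax^\star=0$;
- dual feasibility: $v^\star:=-A^\top\nu^\star\in\partial Q(x^\star)$.

Given step 3, steps 1 and 2 are equivalent to
$$
v^l:=-A^\top\nu^l+\rho A_h^\top A_t(x^l-x^{l-1})\in\partial Q(x^l). \tag{6}
$$
For a saddle point, define
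$$
W^l=\frac1\rho\|\nu^l-\nu^\star\|^2+\rho\|A_t(x^l-x^\star)\|^2,\qquad a_l=\langle v^l-v^\star,x^l-x^\star\rangle .
$$
Monotonicity of $\partial h$ gives $a_l\ge(x^l-x^\star)^\top\Sigma(x^l-x^\star)$. Let $\Phi^l$ be the minimum of $W^l$ over all saddle points. The first lemma collects standard ADMM facts (compare Boyd et al., 2011).

**Lemma 1.** *The saddle points form a nonempty closed convex product $X^\star\times Y^\star$, and $\Sigma x^\star$ is the same for all $x^\star\in X^\star$. For each saddle point, $W^l$ is nonincreasing, and for $l\ge2$,*
$$
W^{l-1}-W^l\ge2a_l+\rho\|Ax^l\|^2+\rho\|A_t(x^l-x^{l-1})\|^2. \tag{7}
$$
*The iterates converge to a saddle point $(x^\infty,\nu^\infty)$.*

The next two lemmas control the primal and dual parts of $\Phi^l$.

**Lemma 2.** *There is $l_0\ge1$, equal to $1$ for an identifiable design, such that for all $l\ge l_0$ and $x^\star\in X^\star$,*
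$$
\rho\operatorname{dist}^2(A_tx^l,A_tX^\star)\le\alpha\,(x^l-x^\star)^\top B(x^l-x^\star). \tag{8}
$$
*If $\Sigma\succeq mI$ with $m>0$, then $\alpha\le\max\{1,\rho\Delta/m\}$. For any identifiable design, $\alpha\le\max\{2\rho\Delta,\,4\Delta KRL\}/\bar m$.*

**Lemma 3.** *Let $H^2=4pR$. For every multiplier $\nu$, every $u\in U$ and every $x^\star\in X^\star$,*
$$
\operatorname{dist}(\nu,Y^\star)\le H\,\|A^\top\nu+\nabla f(x^\star)+u\|_{2,1}. \tag{9}
$$
*If at most one machine has nonzero weights, then (9) also holds with $H^2=R+1$.*

Inequality (9) is a bound of the type of Hoffman (1952), with a constant that does not depend on the data. We can now state the main result.

**Theorem 4.1.** *Let the designs, responses, weights, $\lambda\ge0$, $\rho>0$ and the starting point be arbitrary. With $l_0$ from Lemma 2 and $H$ from Lemma 3, put*
$$
N=\left\lceil16\left(\alpha+\frac{H^2KL}{\rho}\right)\right\rceil .
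$$

1. *For all $l\ge l_0$, we have $\Phi^{l+N}\le\frac{63}{64}\Phi^l$.*
2. *For all $l\ge l_0$,*
$$
\max\left\{\rho\|Ax^{l+1}\|^2,\ \frac{\|s^{l+1}\|^2}{\rho\Delta},\ \frac\rho{14}\|x^{l+1}-x^\infty\|^2\right\}\le\left(\frac{63}{64}\right)^{\lfloor(l-l_0)/N\rfloor}\Phi^0 .
$$
*Moreover, $|Q(x^l)-Q(x^\infty)|=O\big((63/64)^{l/(2N)}\big)$.*
3. *If the design is identifiable, these statements hold with $l_0=1$. If it is not, no integer $N$ makes statement 1 hold with $l_0=1$ for all responses, penalties and starting points.*

In particular, when $mI\preceq\Sigma\preceq LI$, we have $N=O(\Theta(\rho))$ with
$$
\Theta(\rho)=\frac{\rho\Delta}{m}+\frac{pKRL}{\rho}.
$$
Both terms are needed, even for the plain LASSO and the default start.

**Theorem 4.2.** *Fix any connected bipartite graph, $p\ge4$, $q\ge0$, $0<m\le L$, $\lambda>0$ and $\rho>0$. Suppose that $t_*:=130\Delta/(\Delta_{\min}\Theta(\rho))<1$. Then there are designs with $mI\preceq\Sigma\preceq LI$ and responses such that DSGCDMM, with all weights equal to one and started at zero, satisfies*
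$$
x^l-x^\star=(1+t)^{-l}\xi\qquad\text{for all }l\ge2,
$$
*for some $\xi\ne0$ and $0<t\le t_*$.*

Let $r(\rho)$ be the supremum of $\limsup_l\|x^l-x^\star\|^{1/l}$ over all problems with $mI\preceq\Sigma\preceq LI$, started at zero. We call $\tau(\rho)=1/(1-r(\rho))$ the worst-case time constant.

**Corollary 4.3.** *For $p\ge4$, every connected bipartite graph and every $\rho>0$,*
$$
\frac{\Delta_{\min}}{130\,\Delta}\,\Theta(\rho)\le\tau(\rho)\le9000\,\Theta(\rho).
$$
*On the chain, $\tau(\rho)\asymp\rho/m+pK^2L/\rho$, with absolute constants.*

The lemmas are proved in Appendices A–C, and the theorems and the corollary in Appendices D and E.

**Remark 1.** Applying (9) to one iterate at a time would leave an extra term of order $H^2|E|$ in $N$. On the chain this is $pK^2$, whatever the value of $\rho$. We avoid it by applying (9) to an average of $N$ multipliers and transferring the information to the last iterate. Combining averages with an error bound is familiar from restarted methods (Applegate et al., 2023), but here the algorithm is neither averaged nor restarted. The transfer is modeled on the multiplier method for damped wave equations (Komornik, 1994).

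**Remark 2.** Without the zero-sum constraint, the proof of Lemma 3 gives $H^2=R$, and Theorem 4.1 holds with this value. Machine-specific $L_1$ penalties therefore admit a dimension-free global linear rate, unlike the general nonsmooth terms of Alghunaim et al. (2021).

**Remark 3.** For equal sample sizes, (1) defines the full-sample estimator with weights $K^{-1}\sum_k\omega_k$. Under identifiability, every machine is within $n^{-1}\sqrt{\Phi^0/\rho}$ of that estimator after $O(N\log n)$ rounds, where $n=\sum_kn_k$. This quantifies the comparison with the global estimator that Chao et al. (2023) raise after their theorem.

## 5. Penalty Parameter Selection

Let $\kappa=L/m$. The function $\Theta$ is minimized at $\rho=\sqrt{pKRmL/\Delta}$, where it equals $2\sqrt{p\kappa K\Delta R}$. For $p\ge4$, Corollary 4.3 and the standard resistance estimates give the following orders.

| Network | $R$ | $\inf_\rho\tau(\rho)$ |
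|---|---|---|
| Chain | $K-1$ | $\asymp K\sqrt{p\kappa}$ |
| Square grid | $\asymp\log K$ | $\asymp\sqrt{p\kappa K\log K}$ |
| Bipartite expander of bounded degree | $\asymp1$ | $\asymp\sqrt{p\kappa K}$ |
| Balanced complete bipartite graph | $\asymp1/K$ | $\asymp\sqrt{p\kappa K}$ |

The expander row shows that no bound in terms of the spectral gap, the degrees, $\kappa$ and the dimension alone can hold.

The weights can also be used for tuning. The solutions of (1) depend on them only through $\sum_k\omega_k$, so we may assign this sum to one machine and zero weights to the others. On the chain, Lemma 3 then gives $H^2=K$. With $\rho=K\sqrt{mL}$, Theorem 4.1 yields
$$
N=O(K\sqrt\kappa).
$$
The same estimator is thus computed faster, by a factor of order $\sqrt p$ in the worst case, than with equal weights and any $\rho$. The order $K\sqrt\kappa$ is that of the lower bound of Scaman et al. (2017) for black-box methods on smooth problems.

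## 6. Concluding Remarks

We have replaced the asymptotic guarantee for DSGCDMM by an explicit linear rate, valid for every design and every connected bipartite network. For nonsingular local designs and $p\ge4$, the rate is sharp simultaneously in $K$, $R$, $p$, $m$, $L$ and $\rho$ on graphs with comparable degrees.

Some limitations remain. The two bounds differ by the factor $\Delta/\Delta_{\min}$ on irregular graphs, and we do not claim sharpness for singular local designs. The absolute constants are not optimized. A fixed number of coordinate descent sweeps is not covered. For the SCAD penalty, the results apply to each weighted $L_1$ problem of the local linear approximation, but not to its outer loop.

## Appendix A

Dividing $Q$ and $\nu$ by $\rho$ turns the algorithm into the one with $\rho=1$. It divides $\Sigma$, $L$, $a_l$, $W^l$ and $\Phi^l$ by $\rho$, and leaves $x^l$, $\alpha$ and $N$ unchanged. In Appendices A and D we therefore take $\rho=1$. For a given saddle point, write
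$$
\xi^l=x^l-x^\star,\qquad \eta^l=\nu^l-\nu^\star,\qquad b^l=A_t\xi^l,\qquad r^l=A\xi^l=\eta^l-\eta^{l-1}.
$$
Since $A_h\xi^i=r^i-b^i$, equation (6) gives, for all $l,i\ge1$,
$$
\langle v^l-v^\star,\xi^i\rangle=-\langle\eta^l,r^i\rangle+\langle b^l-b^{l-1},r^i-b^i\rangle. \tag{10}
$$

**Proof of Lemma 1.** After splitting $x$ into positive and negative parts, (1) is a feasible convex quadratic program that is bounded below. It therefore has a solution. Multipliers exist because $Q$ is finite and the constraints are linear. The saddle points form the product of the primal and dual solution sets. The loss is strictly convex in the fitted values, so all solutions have the same fitted values and hence the same $\Sigma x^\star$.

Taking $i=l$ in (10) and completing squares gives
$$
W^{l-1}-W^l=2a_l+\|r^l-(b^l-b^{l-1})\|^2\ge0 .
$$
The tail blocks of $v^l$ are those of $-A^\top\nu^l$. For $l\ge2$, monotonicity of the tail subdifferentials thus gives $\langle r^l,b^l-b^{l-1}\rangle\le0$. This proves (7).

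It follows that $r^l\to0$ and $s^l\to0$, and by (2) the iterates are bounded. The graph of $\partial Q$ is closed, so any cluster point is a saddle point. For that saddle point, $W^l$ is nonincreasing and tends to zero along a subsequence. Hence $W^l\to0$, and (2) gives convergence of the whole sequence. ∎

By (2), $A_t$ is injective on $\ker A$. The minimum defining $\Phi^l$ is therefore attained, and $\Phi^l$ is nonincreasing.

## Appendix B

**Proof of Lemma 2.** If $B\succ0$, then (8) follows from (5) with $F$ the set of all coordinates.

In general, the vectors $u^l=v^l-\nabla f(x^l)\in\partial h(x^l)$ converge to $u^\infty=-A^\top\nu^\infty-\nabla f(x^\infty)$. If $x^l_{kj}>0$ for infinitely many $l$, then $u^\infty_{kj}=\lambda\omega_{kj}$. The analogous statement holds for negative values. Hence there is $l_0$ such that, for $l\ge l_0$, both $x^l$ and $x^\infty$ lie in
$$
\mathcal K=\{x:u^\infty\in\partial h(x)\},
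$$
which is a product of intervals. Any $x\in\mathcal K$ with $B(x-x^\infty)=0$ satisfies $Ax=0$ and $\nabla f(x)=\nabla f(x^\infty)$, so it belongs to $X^\star$.

Fix $l\ge l_0$ and put $z=x^l-x^\infty$. Consider the polyhedron of vectors $w$ such that $Bw=Bz$ and each coordinate of $w$ is a nonnegative multiple of the corresponding coordinate of $z$. It contains $z$ and contains no line. Thus $z=w+w_0$, where $w$ is a convex combination of its vertices and $w_0$ lies in its recession cone.

The columns of $B$ indexed by the support of a vertex are linearly independent. Since $B\succeq0$, the corresponding principal submatrix is positive definite. By (5) and convexity,
$$
\rho\|A_tw\|^2\le\alpha\,z^\top Bz .
$$
The point $x^l-w=x^\infty+w_0$ lies coordinatewise between $x^\infty$ and $x^l$, so it lies in $\mathcal K$. Since $Bw_0=0$, it lies in $X^\star$. Finally, $B(x^\star-x^\infty)=0$ by Lemma 1, and (8) follows.

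The first bound on $\alpha$ is immediate from (2). For the second, write $\xi=\xi'+\xi''$, where $\xi'$ is the orthogonal projection onto $\ker A$. Let $\bar\xi$ be the mean of the blocks of $\xi$. By (4), $\|\xi_k-\bar\xi\|^2\le R\|(D\otimes I)\xi\|^2$. Since $KR\ge1$,
$$
\|\xi''\|^2=\sum_k\|\xi_k-\bar\xi\|^2+\frac Kp(C^\top\bar\xi)^2\le KR\|A\xi\|^2 .
$$
Also, $\bar m\|\xi'\|^2\le\xi'^\top\Sigma\xi'\le2\xi^\top\Sigma\xi+2L\|\xi''\|^2$. Inserting these bounds in (2) gives
$$
\rho\|A_t\xi\|^2\le\frac{2\rho\Delta}{\bar m}\,\xi^\top\Sigma\xi+\Big(1+\Delta KR\big(1+\tfrac{2L}{\bar m}\big)\Big)\rho\|A\xi\|^2 .
$$
The last coefficient is at most $4\Delta KRL/\bar m$, because $L\ge\bar m$. ∎

## Appendix C

**Proof of Lemma 3.** Put $G=\nabla f(x^\star)$. We first describe $Y^\star$ by a linear system, as is customary in error-bound arguments (see Wang and Lin, 2014):
$$
Y^\star=\{\nu':-A^\top\nu'-G\in U\}. \tag{11}
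$$
Indeed, $h$ is the support function of $U$, so $\partial h(x^\star)=\{u'\in U:\langle u',x^\star\rangle=h(x^\star)\}$. For $u'=-A^\top\nu'-G$, the number $\langle u',x^\star\rangle=-\langle G,x^\star\rangle$ does not depend on $\nu'$. It equals $h(x^\star)$ for $\nu'\in Y^\star$, and hence for every $\nu'$. This proves (11).

Now let $\nu=(\gamma,\mu)$ and $u\in U$, and put $e=A^\top\nu+G+u$. A subscript $+$ denotes summation over machines, including Minkowski sums of intervals. Since $D\mathbf 1=0$,
$$
e_{+j}=\mu_+c_j+G_{+j}+u_{+j}.
$$
We correct $\mu$, $u$ and $\gamma$ in turn.

*Correction of $\mu$.* For $j\le p$, let $J_j=-G_{+j}-U_{+j}$. Since $Y^\star\ne\emptyset$, these intervals have a common point, and $-G_{+j}\in U_{+j}$ for $j>p$. Moreover, $\mu_+-e_{+j}\in J_j$ for $j\le p$. The distance from a point to a nonempty intersection of intervals is the largest of its distances to the intervals. So there is a real $t$ with
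$$
|t|\le\max_j|e_{+j}|\le\|e\|_{2,1},\qquad -G_{+j}-(\mu_++t)c_j\in U_{+j}\quad\text{for all }j .
$$
Put $\mu'=\mu+t\pi_0$, where $\pi_0=\mathbf 1/K$.

*Correction of $u$.* The last display says that $u_{+j}-(e_{+j}+tc_j)\in U_{+j}$. We can reach this sum by moving all $u_{kj}$ toward their upper endpoints, or all toward their lower endpoints. Hence there are probability vectors $\pi_j\in\mathbb R^K$ such that
$$
u'_{\cdot j}=u_{\cdot j}-(e_{+j}+tc_j)\pi_j
$$
defines a point $u'\in U$.

*Correction of $\gamma$.* By (11), we have $(\gamma',\mu')\in Y^\star$ as soon as, for every $j$,
$$
D^\top(\gamma'-\gamma)_{\cdot j}=\sum_ke_{kj}(\pi_j-\iota_k)+tc_j(\pi_j-\pi_0). \tag{12}
$$
A difference of two probability vectors is a convex combination of vectors $\iota_a-\iota_b$. By (4), it equals $D^\top w$ for some $w$ with $\|w\|\le\sqrt R$. Thus (12) has a solution with
$$
\|(\gamma'-\gamma)_{\cdot j}\|\le\sqrt R\Big(\sum_k|e_{kj}|+|t|c_j\Big).
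$$
Minkowski's inequality gives $\|\gamma'-\gamma\|\le\sqrt R(1+\sqrt p)\|e\|_{2,1}$. Also $\|\mu'-\mu\|^2=t^2/K\le R\|e\|_{2,1}^2$. Since $(1+\sqrt p)^2+1\le4p$ for $p\ge2$, we obtain (9).

If only machine $k_0$ can have nonzero weights, take $\pi_0=\pi_j=\iota_{k_0}$ instead. The last term of (12) then vanishes, and the squared distance is at most $(R+1)\|e\|_{2,1}^2$. ∎

## Appendix D

**Proof of Theorem 4.1.** Take $\rho=1$ and put $\beta=H^2KL$. Since $\alpha\ge\Delta/L$, we have $\alpha\beta\ge H^2K\Delta\ge\max\{1,2H^2|E|\}$. Therefore
$$
N\ge16,\qquad \frac{2H\sqrt{|E|}}N\le\frac{\sqrt{2\alpha\beta}}{16(\alpha+\beta)}\le\frac1{16\sqrt2}<0.05. \tag{13}
$$

*Statement 1.* Relabel the rounds $l,\dots,l+N$ as $0,\dots,N$. Then (7) and (8) hold in rounds $1,\dots,N$. If $\Phi^0=0$, there is nothing to prove. Otherwise, multiply the responses, $\lambda$ and all iterates by one positive constant so that $\Phi^0=1$. This does not change $N$.

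Choose a saddle point with $W^0=1$, and write $\Phi^N=1-\varepsilon$. We must show that $\varepsilon\ge1/64$. Below, sums and averages run over $1,\dots,N$, and a bar denotes an average. By Lemma 1,
$$
1-\varepsilon\le\Phi^l\le W^l\le1,\qquad \sum_l\big(2a_l+\|r^l\|^2\big)\le\varepsilon. \tag{14}
$$

*Step 1: the error lies mostly in the multipliers.* We have
$$
\|b^l\|^2-\operatorname{dist}^2(A_tx^l,A_tX^\star)\le W^l-\Phi^l\le\varepsilon .
$$
By (8) and (14),
$$
\frac1N\sum_l\|b^l\|^2\le\varepsilon+\frac{\alpha\varepsilon}N\le\frac{17}{16}\varepsilon,\qquad \frac1N\sum_l\|\eta^l\|^2\ge1-\frac{33}{16}\varepsilon. \tag{15}
$$

*Step 2: the multipliers cannot oscillate much.* The convex function $\psi(x)=Q(x)-Q(x^\star)-\langle v^\star,x-x^\star\rangle$ is nonnegative and vanishes at $x^\star$. It has the subgradient $v^l-v^\star$ at $x^l$. Hence
$$
\langle v^l-v^\star,x^i-x^l\rangle\le\psi(x^i)-\psi(x^l)\le\psi(x^i)\le a_i .
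$$
This gives $\langle v^l-v^\star,\xi^i\rangle\le a_l+a_i$, the three-point case of cyclic monotonicity.

Insert (10) and sum over $1\le l<i\le N$. The first term telescopes in $i$ and the second in $l$, so
$$
\sum_l\langle\eta^l,\eta^l-\eta^N\rangle+\sum_i\langle b^{i-1}-b^0,r^i-b^i\rangle\le(N-1)\sum_la_l .
$$
Here $\|b^{i-1}-b^0\|\le2$. By (13)–(15),
$$
\frac1N\sum_i\|r^i-b^i\|\le\sqrt{\frac\varepsilon{16}}+\sqrt{\frac{17\varepsilon}{16}}\le1.3\sqrt\varepsilon .
$$
Dividing by $N$, we obtain
$$
\frac1N\sum_l\|\eta^l\|^2\le\langle\bar\eta,\eta^N\rangle+\frac\varepsilon2+2.6\sqrt\varepsilon. \tag{16}
$$

*Step 3: the averaged multiplier is nearly optimal.* Write $v^l=\nabla f(x^\star)+\Sigma\xi^l+u^l$ with $u^l\in U$. Then $\bar u\in U$, and averaging (6) gives
$$
A^\top\bar\nu+\nabla f(x^\star)+\bar u=-\Sigma\bar\xi+\frac1NA_h^\top A_t(x^N-x^0).
$$
By Jensen's inequality and (14),
$$
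\|\Sigma\bar\xi\|_{2,1}^2\le KL\,\bar\xi^\top\Sigma\bar\xi\le\frac{KL\varepsilon}{2N}.
$$
Also $\|A_t(x^N-x^0)\|\le2$. Lemma 3, (3) and (13) now yield
$$
\operatorname{dist}(\bar\nu,Y^\star)\le\sqrt{\frac{\beta\varepsilon}{2N}}+\frac{2H\sqrt{|E|}}N\le0.2\sqrt\varepsilon+0.05. \tag{17}
$$

*Step 4: comparison with a second saddle point.* Let $\nu'$ be the projection of $\bar\nu$ onto $Y^\star$, and put $\eta'=\nu'-\nu^\star$. Projection is nonexpansive, so $\|\eta'\|\le\|\bar\eta\|\le1$. Since $(x^\star,\nu')$ is a saddle point,
$$
1-\varepsilon=\Phi^N\le W^N-2\langle\eta',\eta^N\rangle+\|\eta'\|^2\le2-2\langle\eta',\eta^N\rangle .
$$
Together with (17) and $\|\eta^N\|\le1$, this gives
$$
\langle\bar\eta,\eta^N\rangle\le\frac{1+\varepsilon}2+0.2\sqrt\varepsilon+0.05 .
$$
Combining this with (15) and (16), we find
$$
0.45\le\frac{49}{16}\varepsilon+2.8\sqrt\varepsilon .
$$
For $\varepsilon\le1/64$ the right side is below $0.4$. Hence $\varepsilon>1/64$.

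*Statement 2.* Return to the original labels and scale. Statement 1 and monotonicity give $\Phi^l\le(63/64)^{\lfloor(l-l_0)/N\rfloor}\Phi^0$. Choose a saddle point attaining $\Phi^l$. By (7) and (3), $\|Ax^{l+1}\|^2\le\Phi^l$ and $\|s^{l+1}\|^2\le\Delta\Phi^l$.

For all $i\ge l$ we have $\|A_t(x^i-x^\star)\|^2\le\Phi^l$. Letting $i\to\infty$ and using the triangle inequality gives $\|A_t(x^{l+1}-x^\infty)\|^2\le4\Phi^l$. Then (2) gives $\|x^{l+1}-x^\infty\|^2\le14\Phi^l$. The bound on the gap follows because $Q$ is locally Lipschitz.

*Statement 3.* The identifiable case is part of Lemma 2. Otherwise there is $z\ne0$ with $C^\top z=0$ and $\Pi_kz=0$ for all $k$. Take zero responses, unit weights, $x^0=(z,\dots,z)$ and $\nu^0=0$.

For $\lambda>0$ we have $X^\star=\{0\}$ and $0\in Y^\star$. For $\lambda=0$ the starting point is a fixed point. Each iterate depends continuously on $\lambda$, because the local problems are strongly convex. Thus $\Phi^l\to\|A_tx^0\|^2>0$ for each fixed $l$ as $\lambda\downarrow0$. Consequently $\Phi^{1+N}/\Phi^1\to1$ for every fixed $N$. ∎

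## Appendix E

**Proof of Theorem 4.2.** We use designs with $\Sigma=\sigma I$, where $\sigma\in\{m,L\}$. Any linear function can then be added to $f$, up to a constant, by changing the responses.

Let $\chi=(1,-1,0,\dots,0)^\top\in\mathbb R^d$. For $0\le t<1$, put $\vartheta=\sqrt{1-t^2}$ and
$$
M(t)=\vartheta A^\top A+(1-\vartheta)P-\frac{t\sigma}\rho I=P+\vartheta(A_h^\top A_t+A_t^\top A_h)-\frac{t\sigma}\rho I .
$$
Note that $t^2/2\le1-\vartheta\le t^2$.

*Step 1: a slow mode.* We find $\sigma$, a number $t\in(0,t_*]$, a set $S$ of pairs $(k,j)$ with $j\ge3$, and $w\ne0$ such that
$$
w=0\ \text{ on }S,\qquad M(t)w=0\ \text{ off }S. \tag{18}
$$
Write $\Theta_1=\rho\Delta/m$ and $\Theta_2=pKRL/\rho$.

**Case 1: $\Theta_2<64\Theta_1$.** Take $\sigma=m$ and $S=\emptyset$. For $\phi\in\mathbb R^K$, we have $M(t)(\phi\otimes\chi)=(M_0(t)\phi)\otimes\chi$, where
$$
M_0(t)=\vartheta D^\top D+(1-\vartheta)\operatorname{diag}(\deg(k))-\frac{tm}\rho I .
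$$
For small $t>0$, $\mathbf 1^\top M_0(t)\mathbf 1<0$. At $t_1=2m/(\rho\Delta_{\min})$ we have $M_0(t_1)\succeq0$, and $t_1\le t_*$ because $\Theta<65\Theta_1$. By continuity, the smallest eigenvalue of $M_0(t)$ vanishes at some $t\in(0,t_1]$. This gives (18).

**Case 2: $\Theta_2\ge64\Theta_1$.** Take $\sigma=L$ and machines $a,b$ with $R(a,b)=R$. Split $\{3,\dots,p\}$ into sets $J_a,J_b$ whose sizes differ by at most one. For $p\ge4$, we have $1/|J_a|+1/|J_b|\le8/p$. Put
$$
S=\big(\{a\}\times(J_a\cup\{p+1,\dots,d\})\big)\cup\big(\{b\}\times J_b\big),
$$
$$
\mathcal V=\{w:w=0\text{ on }S,\ \ w_{k1}=w_{k2}\text{ for all }k\}.
$$
If $w\in\mathcal V$ and $Aw=0$, then consensus forces the coordinates $j\ge3$ to vanish, and the zero-sum constraint does the same for the first two. So $M(0)$ is positive definite on $\mathcal V$.

By (4), choose $\phi$ with $\phi_a=0$, $\phi_b=1$ and $\|D\phi\|^2=1/R$. Define $\tilde w\in\mathcal V$ by
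$$
\tilde w_{k1}=\tilde w_{k2}=-\frac12,\qquad \tilde w_{kj}=\frac{\phi_k}{|J_a|}\ \ (j\in J_a),\qquad \tilde w_{kj}=\frac{1-\phi_k}{|J_b|}\ \ (j\in J_b),
$$
with all other entries zero. Then $C^\top\tilde w_k=0$ for all $k$, and
$$
\|A\tilde w\|^2\le\frac8{pR},\qquad \tilde w^\top P\tilde w\le\Delta\|\tilde w\|^2,\qquad \|\tilde w\|^2\ge\frac K2 .
$$
Let $t_2=32/\Theta_2$. Then $t_2\le32.5/\Theta\le t_*$ and $t_2\rho\Delta/L\le t_2\Theta_1\le1/2$. Hence
$$
\tilde w^\top M(t_2)\tilde w\le\frac8{pR}-\Big(\frac{t_2L}\rho-t_2^2\Delta\Big)\|\tilde w\|^2\le\frac8{pR}-\frac{t_2LK}{4\rho}=0 .
$$
By continuity, there are $t\in(0,t_2]$ and $0\ne w\in\mathcal V$ with $M(t)w\perp\mathcal V$. The matrix $M(t)$ commutes with exchanging the first two coordinates on all machines, so $(M(t)w)_{k1}=(M(t)w)_{k2}$. Orthogonality to $\mathcal V$ now gives (18).

*Step 2: an exact trajectory.* Let $\xi$ be $w$ with its head blocks multiplied by $\vartheta$. This rescaling follows the treatment of two-cyclic matrices by Young (1954). Put
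$$
z=\frac1{1+t},\qquad x^\star=\mathbf 1\otimes\chi,\qquad x^l=x^\star+z^l\xi,\qquad \nu^l=-\frac\rho tz^lA\xi .
$$
Since $z^l-z^{l-1}=-tz^l$, we have $\nu^l=\nu^{l-1}+\rho Ax^l$. The vector in (6) is
$$
v^l=z^l\,\frac\rho t\big(P+A_t^\top A_h+\vartheta^2A_h^\top A_t\big)\xi=z^l(\sigma\xi+g),
$$
where $g$ is $(\rho/t)M(t)w$ with its head blocks multiplied by $\vartheta$. By (18), $g$ is supported on $S$. Scale $w$ so that $\|\xi\|_\infty<1$ and $\|g\|_\infty\le\lambda$.

Define $u^\star_{k1}=\lambda$, $u^\star_{k2}=-\lambda$, and $u^\star_{kj}=\lambda\operatorname{sgn}(\xi_{kj})$ for $j\ge3$, with $\operatorname{sgn}0=0$. Choose the responses so that $\nabla f(x^\star)=-u^\star$. Since $u^\star\in\partial h(x^\star)$, the point $x^\star$ is the unique solution of (1). Moreover,
$$
v^l-\nabla f(x^l)=u^\star+z^lg .
$$
Off $S$, this vector equals $\lambda\operatorname{sgn}(x^l)$. On $S$, we have $x^l=u^\star=0$ and $|z^lg_{kj}|\le\lambda$. So the vector lies in $\partial h(x^l)$, and (6) holds. Thus $(x^l,\nu^l)$ is a trajectory of the algorithm.

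*Step 3: the zero start.* Put $\tilde\nu=\nu^0+\rho A_hx^1$. Let $\hat x$ minimize the strongly convex function $Q(x)+\langle\tilde\nu,A_hx\rangle$ over vectors with zero tail blocks. Put $\hat\nu=\tilde\nu-\rho A_h\hat x$.

Started from $(0,\hat\nu)$, the head step returns the head blocks of $\hat x$. The tail step and the multiplier update depend on these only through $\hat\nu+\rho A_h\hat x=\tilde\nu$. They therefore return the tail blocks of $x^1$ and the multiplier $\nu^1$. From round 2 onward, this run coincides with the trajectory of Step 2.

Finally, change the responses so as to add $\langle\hat\nu,Ax\rangle$ to $f$. This leaves the solution of (1) unchanged. The run from $(0,0)$ on the new problem has the same primal iterates as the run from $(0,\hat\nu)$ on the old one. ∎

**Proof of Corollary 4.3.** If $t_*<1$, Theorem 4.2 gives $\tau\ge1+1/t_*$. Otherwise $\tau\ge1\ge1/t_*$.

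For the upper bound, note that $\Theta\ge2\sqrt{pK\Delta R}>5$. Lemma 2 then gives $N\le17+64\Theta\le68\Theta$. By Theorem 4.1,
$$
r(\rho)\le(63/64)^{1/(2N)}\le1-\frac1{128N},
$$
so $\tau\le128N\le9000\,\Theta$. ∎
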